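\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Regret Without Mixing:\\ Lifelong Learning with One Metropolis Step per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

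\begin{document}
\maketitle

\begin{abstract}
Exponential weights on representations yield regret bounds for lifelong learning, but in practice they are replaced by a Markov chain that moves a little after each task. We prove regret bounds for a chain that makes a single Metropolis step per task. The analysis makes no assumption on mixing. For dictionary learning with a convex Lipschitz loss and arbitrary data, the chain attains, after polynomially many tasks, the within-task rate of an oracle who knows the best dictionary. It uses a number of atoms independent of the dimension, and it succeeds even when its relaxation time after $T$ tasks is exponential in $\sqrt T$. For random tasks satisfying a monotonicity condition, it also succeeds with a dictionary of the exact size and with discontinuous losses. With an overcomplete dictionary, one step per task on average recovers the rate $1/\sqrt T$, up to logarithms.
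\end{abstract}

\section{INTRODUCTION}

A learner who meets many related tasks in succession should become better at them. One way to do so is to maintain a representation common to all tasks and to fit only a simple predictor on each. \citet{AMP} gave this idea a regret theory. Their meta-algorithm, EWA-LL, draws the representation from exponential weights on the past losses. A regret bound that holds within one task then carries over to a sequence of $T$ tasks, at an additional cost of order $1/\sqrt T$.

That guarantee concerns exact draws. In dictionary learning the weights define a distribution on matrices that is not log-concave, and \citet{AMP} replaced it by a persistent Metropolis chain. They observed that the chain learns the dictionary even with one step per task. They had no proof of this, and singled out the analysis of such approximations as their main open question.

Later work has mostly used other algorithms. \citet{Bullins} and \citet{Denevi} run online convex optimization on convex relaxations. Moment and gradient methods recover a shared subspace in statistical regression models \citep{TJJ,Ding}. Results on Markov chains have relied on rapid mixing. \citet{NR} track log-concave weights with one step of a Dikin walk per round, while \citet{LE} and \citet{Capel} prove mixing on manifolds for a fixed potential with suitable critical points. Neither setting covers the weights generated by an arbitrary sequence of tasks. Other regret bounds for non-convex losses use an offline optimization oracle \citep{SN}, or restrict the data or the parametrization \citep{Garber,GLH}. We know of no polynomial regret bound for the Metropolis implementation of EWA-LL.

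Our aim is to show that the chain can have small regret without approximating the exponential weights. Each task adds only a little to the relative entropy between the law of the chain and its target. The chain dissipates entropy whenever it sits where local moves would improve it, so it cannot do this often. Theorem~\ref{thm:main} turns the argument into a pointwise criterion, which may be checked separately for each task.

We obtain three regret bounds. The first holds for arbitrary data, with a prior that favours incoherent atoms and a dictionary whose size depends only on the number $m$ of examples per task. The second holds for a class of random tasks, with the uniform prior, the true online losses and a dictionary of the exact size. It inherits fast within-task rates and applies to the zero-one loss. The third holds for arbitrary data and overcomplete dictionaries, where the chain does mix.

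Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:algo} gives the algorithm and the general theorem. Section~\ref{sec:app} contains the first two regret bounds. Section~\ref{sec:mix} shows that mixing can fail for undercomplete dictionaries and gives the third bound. Section~\ref{sec:ltl} treats learning-to-learn. The longer proofs are in Appendix~\ref{app:proofs}, and the examples are verified in Appendix~\ref{app:ex}.

\section{PROBLEM}
\label{sec:problem}

Task $t\in\{1,\dots,T\}$, with $T\ge2$, consists of pairs $(x_{t,i},y_{t,i})$, $1\le i\le m$, revealed one at a time. Before the task begins, the meta-algorithm selects a representation $\hat D_t\in\cG$. A within-task algorithm then predicts each label before seeing it. We write
\[
\hat L_t(D)=\frac1m\sum_{i=1}^m\ell(\hat y^D_{t,i},y_{t,i})
\]
for its average loss when it uses the representation $D$. The data do not depend on the learner's random choices. Suppose that, for every $D$, the within-task algorithm has average regret at most $\beta(m)$. Then the \emph{compound regret}, measured against the best representation with the best predictor for each task, is at most
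\[
\beta(m)+\frac1T\sum_{t=1}^T\hat L_t(\hat D_t)-\inf_{D\in\cG}\frac1T\sum_{t=1}^T\hat L_t(D).
\]

We take $\cG=\{D\in\R^{n\times k}:D^\top D=I\}$ with $n>k$, and put $p=nk$. The normalization $\Pi(Y)=Y(Y^\top Y)^{-1/2}$ maps a matrix of full rank to its nearest point in $\cG$. Two cases will be used. In both, $p=dK$ and the features of $x\in\R^d$ are $D^\top x\in\R^K$.

\begin{exm}[Normalized dictionaries]\label{ex:sphere}
For $k=1$ and $n=dK$, we read $\cG$ as the set of $d\times K$ matrices of unit Frobenius norm. Then $\Pi(Y)=Y/\|Y\|$.
\end{exm}

\begin{exm}[Orthonormal dictionaries]\label{ex:stiefel}
For $n=d$ and $k=K$, the $K$ atoms are orthonormal.
\end{exm}

Norms and inner products of matrices are those of Frobenius unless marked otherwise. Gradients and divergences on $\cG$ refer to the induced metric. A function on $\cG$ is \emph{$S$-regular} if it has a $C^2$ extension to the convex hull of $\cG$ whose gradient and Hessian are bounded by $S$, the Hessian in operator norm. We write $\osc=\sup-\inf$, and $\KL$ for the Kullback--Leibler divergence. The letter $c$ denotes positive absolute constants that may change from line to line.

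\section{ALGORITHM}
\label{sec:algo}

\subsection{EWA-LL with One Step per Task}

Algorithm~\ref{alg} has the form of Algorithm~4 of \citet{AMP} with one Metropolis step. We allow a general prior $\pi_1\propto e^{-U_0}$. We also allow the weights to use a \emph{score} $s_t$, which will be either $\hat L_t$ or, up to a constant, an upper bound on it. Scores and $U_0$ are bounded and measurable. The step after task $t$ leaves invariant the exponential weights $\pi_{t+1}\propto e^{-\hat U_t}$. The whole run uses $O(T^2)$ evaluations of scores and no derivatives.

\begin{algorithm}[t]
\caption{One-step EWA-LL}\label{alg}
\begin{description}
\item[Input] Parameters $\eta,\sigma>0$ and a prior potential $U_0$.
\item[Start] Draw $\hat D_1$ uniformly from $\cG$.
\item[Loop] For $t=1,\dots,T$
\begin{description}
\item[i] Process task $t$ with $\hat D_t$, and set $\hat U_t=U_0+\eta\sum_{u\le t}s_u$.
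\item[ii] Propose $D'=\Pi(\hat D_t+\sigma Z)$, where $Z$ is standard Gaussian.
\item[iii] Set $\hat D_{t+1}=D'$ with probability $\min\{1,e^{\hat U_t(\hat D_t)-\hat U_t(D')}\}$, and $\hat D_{t+1}=\hat D_t$ otherwise.
\end{description}
\end{description}
\end{algorithm}

\subsection{Bounding the Time Spent on Bad Representations}

\begin{thm}\label{thm:main}
Fix the data. Assume that for each $t$ there is an $S$-regular function $U_t$ with $\|\hat U_t-U_t\|_\infty\le1$, and take $\sigma^2=1/(6Sp)$. Let $a>0$. Assume that measurable functions $W_t:\cG\to[0,1]$, $C^1$ vector fields $V_t$ on $\cG$ and numbers $\delta_t\ge0$ satisfy, everywhere on $\cG$,
\begin{equation}\label{eq:drift}
W_t\le\delta_t+\dv V_t-\ip{\nabla U_t,V_t}-\frac{\|V_t\|^2}{a}.
\end{equation}
Then, with $\Omega=\osc U_0+\eta\sum_t\osc s_t$,
\[
\frac1T\sum_{t=1}^T\E\,W_t(\hat D_t)\le c\left(\frac1T\sum_{t=1}^T\delta_t+(1+aSp)\frac{\Omega}{T}\right).
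\]
\end{thm}

The proof is in Appendix~\ref{app:proofs}. The function $W_t$ measures how bad a representation is. Condition~\eqref{eq:drift} asks for a flow which, at every bad point, either lowers the potential or expands volume. The second possibility handles saddle points. No relation is required between $(W_t,V_t)$ at successive tasks, and these may depend on data the learner has not yet seen. The scores themselves need not be continuous.

For a fixed target, the idea that entropy dissipation forces local stationarity appears in \citet{Bala} and \citet{Liu}. The passage from Lyapunov conditions to bounds by Fisher information is as in \citet{GLWY}. We apply these ideas to a moving target. A comparison argument (Lemma~\ref{lem:smooth}) lets a differential inequality control the discrete chain.

As a first illustration, consider any network whose weights lie in $\cG$ and whose scores are $1$-regular with values in $[0,1]$. Let $\Psi_t=T^{-1}\sum_{u\le t}s_u$, $U_0=0$, $\eta=\sqrt{p/T}\le1$ and $S=\eta T$. The Laplacian of $\Psi_t$ is bounded by $2p$. Thus \eqref{eq:drift} holds for $W_t=\|\nabla\Psi_t\|^2$, with $V_t=-2\nabla\Psi_t/S$, $a=4/S^2$ and $\delta_t=4p/S$. The average of $\E\|\nabla\Psi_t(\hat D_t)\|^2$ is therefore at most $c\sqrt{p/T}$. This conclusion is only local. Other fields give global ones.

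\section{APPLICATIONS}
\label{sec:app}

\subsection{Dictionary Learning with Arbitrary Data}

We work in Example~\ref{ex:sphere}. Let $\cP=\{\Sigma\in\R^{d\times d}:\Sigma\succeq0,\ \tr\Sigma=1\}$ and $\hat\Sigma_t=\hat D_t\hat D_t^\top$. We call the scores \emph{$(G,H)$-convex}, for $0<G\le H$, if $s_t(D)=f_t(DD^\top)$, where $f_t$ is convex and $C^2$ on the positive semidefinite cone, with gradient bounded by $G$ and Hessian bounded by $H$. Such scores need not be convex in $D$. Set
\begin{equation}\label{eq:par}
\eta=\frac1H\sqrt{\frac KT},\quad
\sigma^{-2}=72\,dK\sqrt{KT},\quad
U_0(D)=\frac{\eta T\mu}2\|DD^\top\|^2,\quad
\Delta=\frac1K+d\sqrt{\frac KT}.
\end{equation}
The quantity $\|DD^\top\|^2$ is the frame potential, the sum of the squared inner products between atoms.

\begin{thm}\label{thm:convex}
Assume $\Delta\le1$ and take $\mu=(G^2H\Delta)^{1/3}$ in \eqref{eq:par}. For every sequence of $(G,H)$-convex scores, Algorithm~\ref{alg} satisfies
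\[
\frac1T\sum_{t=1}^T\E f_t(\hat\Sigma_t)\le\min_{\Sigma\in\cP}\frac1T\sum_{t=1}^Tf_t(\Sigma)+c\,(G^2H\Delta)^{1/3}.
\]
\end{thm}

The comparator may have any rank. The term $1/K$ has an offline counterpart in the bound of \citet{Mei} on local optima of rank-constrained semidefinite programs.

Now let $\ell$ be convex and $\Phi$-Lipschitz in its first argument, and assume that $m^{-1}\sum_ix_{t,i}x_{t,i}^\top\preceq\Lambda I$ for all $t$. We compete with the set $\mathcal D_r$ of $d\times r$ dictionaries with unit columns, and with coefficients of norm at most $B$. Put
\[
b=B\Phi\sqrt{r\Lambda},\qquad\lambda=\frac{\Phi^2\Lambda}{b\sqrt m},\qquad\tau=\frac b{\Phi\sqrt m}.
\]
Within tasks we run online gradient descent from zero with step $1/(\lambda m)$. Let $\ell^\tau(u,y)=\E\,\ell(u+\tau\xi,y)$, where $\xi$ is standard Gaussian, and use the score
\begin{equation}\label{eq:score}
s_t(D)=\min_\theta\Big\{\frac1m\sum_{i=1}^m\ell^\tau(\ip{D\theta,x_{t,i}},y_{t,i})+\frac\lambda2\|\theta\|^2\Big\}.
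\end{equation}
The convexity of such an expression in $DD^\top$ goes back to \citet{AEP}. By Lemma~\ref{lem:score}, these scores are $(b\sqrt m,\,bm^{3/2})$-convex.

\begin{cor}\label{cor:dict}
With these scores and the parameters of Theorem~\ref{thm:convex}, on every such data sequence,
\begin{multline*}
\frac1T\sum_{t=1}^T\E\hat L_t(\hat D_t)\le
\inf_{D\in\mathcal D_r}\frac1T\sum_{t=1}^T\inf_{\|\theta\|\le B}\frac1m\sum_{i=1}^m\ell(\ip{D\theta,x_{t,i}},y_{t,i})\\
+B\Phi\sqrt{\frac{r\Lambda}m}\,\Big(2+c\,(m^4\Delta)^{1/3}\Big).
\end{multline*}
In particular, for $K=2m^4$ and $T\ge d^2K^3$, the expected compound regret is at most $cB\Phi\sqrt{r\Lambda/m}$.
\end{cor}

\begin{proof}
Online gradient descent with step $\zeta$ and subgradients $g_i$ has total regret at most $\|\theta\|^2/(2\zeta)+\frac\zeta2\sum_i\|g_i\|^2$ against any $\theta$. Here $\sum_i\|g_i\|^2\le m\Phi^2\Lambda$ and $\ell\le\ell^\tau\le\ell+\Phi\tau$. Hence $\hat L_t\le s_t+b/(2\sqrt m)$. For $D\in\mathcal D_r$ we have $DD^\top/r\in\cP$. Using $\sqrt r\,\theta$ in \eqref{eq:score} shows that $f_t(DD^\top/r)$ exceeds the comparator's loss by at most $\Phi\tau+\lambda rB^2/2=3b/(2\sqrt m)$. Apply Theorem~\ref{thm:convex}.
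\end{proof}

The rate $B\Phi\sqrt{r\Lambda/m}$ is the within-task term that \citet[Theorem~B.1]{AMP} obtain with exact sampling.

\subsection{Dictionaries of the Exact Size}

We turn to Example~\ref{ex:stiefel}, with $U_0=0$ and $s_t=\hat L_t\in[0,1]$. The datasets are now independent, but need not have the same law. Write $\bar L_t=\E\hat L_t$. We make two assumptions, with parameters $\kappa,J\ge1$.

\begin{description}
\item[(A1)] There is $D_*\in\cG$ such that $\bar L_t(D)=\psi_t(Q)$, where $Q=D_*^\top DD^\top D_*$. The function $\psi_t$ is $C^1$ on $\{0\preceq Q\preceq I\}$ and satisfies $A_t\preceq-\nabla\psi_t\preceq\kappa A_t$ there, for some fixed $A_t\succeq0$ with $\tr A_t\le1$.
\item[(A2)] Each $\bar L_t$ is $J$-regular. With probability at least $1-1/T$, we have $\max_t\|\sum_{u\le t}(\hat L_u-\bar L_u)\|_\infty\le\sqrt{JT}$.
\end{description}

Assumption (A1) says that the within-task algorithm does better on average when the dictionary captures more of the shared subspace. The sequence $(A_t)$ is arbitrary, so the tasks need not be diverse. Assumption (A2) is a uniform law of large numbers.

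\begin{thm}\label{thm:exact}
Under {\rm(A1)} and {\rm(A2)}, Algorithm~\ref{alg} with $\eta=1/\sqrt{JT}$ and $\sigma^2=\eta/(6dK)$ satisfies
\[
\E\left[\frac1T\sum_{t=1}^T\hat L_t(\hat D_t)-\inf_{D\in\cG}\frac1T\sum_{t=1}^T\hat L_t(D)\right]
\le c\,\kappa\,dK^{3/2}\sqrt{\log T}\,\Big(\frac JT\Big)^{1/4}.
\]
\end{thm}

Any within-task bound $\beta(m)$ is thus inherited with constant one. In the next two examples, the $w_t$ are arbitrary vectors in the span of $D_*$, and the examples within a task are independent.

\begin{exm}[Regression]\label{ex:reg}
Let $x$ be uniform on the unit sphere and $y=\ip{w_t,x}+\varepsilon$, with independent centred noise and $|y|\le1/2$. Use the square loss and the forecaster of \citet{AW}, with regularization $\lambda\le1$. Then $\kappa=1$ and $J=O(dK\log(dmT/\lambda))$. Against coefficients of norm at most $B$ we inherit the fast rate $\beta(m)=(\lambda B^2+K\log(1+m/\lambda))/m$.
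\end{exm}

\begin{exm}[Classification]\label{ex:class}
Let $K,m\ge2$ and $\|w_t\|\le1$. The label $y$ is a uniform sign, and $x$ is $yw_t$ plus standard Gaussian noise. With $z_i=D^\top x_i$, predict the sign of $\ip{\sum_{j<i}y_jz_j,z_i}$, and use the zero-one loss. Then $\kappa=O((m+K)^{5/2})$ and $J=O(m^2+dK\log(mT))$. Here the observed losses are piecewise constant in $D$, so their gradients carry no information.
\end{exm}

\section{MIXING AND THE SIZE OF THE DICTIONARY}
\label{sec:mix}

We return to Example~\ref{ex:sphere}. By the spectral gap of a Metropolis step we mean its gap on functions of $DD^\top$, the only ones that matter here. The first result shows that Corollary~\ref{cor:dict} cannot be deduced from a polynomial gap.

\begin{prop}\label{prop:slow}
Fix $m$ and $2\le K<d$, and take the absolute loss with $B=r=\Lambda=1$. There are a sequence of tasks and $c_0=c_0(d,K,m)>0$ with the following property. For all large multiples $T$ of $K+1$, the last step of the algorithm of Corollary~\ref{cor:dict} has spectral gap at most $e^{-c_0\sqrt T}$.
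\end{prop}

\begin{proof}
Cycle through $K+1$ tasks, the $j$th consisting of $m$ copies of $(e_j,1)$. Its score is $\varphi(\Sigma_{jj})$, where $\Sigma=DD^\top$. The function $\varphi$ is strictly decreasing and strictly convex by \eqref{eq:deriv}: the smoothed loss has a positive second derivative and a nonzero derivative at zero. Thus
\[
\frac{\hat U_T}{\eta T}=\frac1{K+1}\sum_{j\le K+1}\varphi(\Sigma_{jj})+\frac\mu2\|\Sigma\|^2 .
\]
The first term is minimal exactly when $\Sigma_{jj}=1/(K+1)$ for all $j\le K+1$. The second is minimal exactly when $K\Sigma$ is a projection. Both hold exactly when $\Sigma$ is supported on the first $K+1$ coordinates and equals $(I-vv^\top)/K$ there, with $v_j=\pm(K+1)^{-1/2}$. This gives $2^K$ minimizers, permuted by sign changes.

Surround them by separated balls of equal radius. As $T$ grows, $\mu$ stays between two positive constants, while $\eta T$ and $\sigma^{-2}$ are proportional to $\sqrt T$. Both the mass of $\pi_{T+1}$ outside the balls and the probability of proposing a jump between balls are therefore exponentially small in $\sqrt T$. The balls have equal masses. Use the indicator of one of them as a test function.
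\end{proof}

For $K\ge d+2$ the chain has a polynomial gap, and we can recover the rate of exact sampling. We schedule the steps as in the shrinking dartboard method of \citet{GVW}. Add $G-f_t(0)$ to each score, so that $0\le s_t\le2G$. After task $t$, keep $\hat D_t$ with probability $e^{-\eta s_t(\hat D_t)}$. Otherwise repeat steps \textbf{ii} and \textbf{iii} $N$ times.

\begin{thm}\label{thm:over}
Let $K=d+2$ and $U_0=0$. There are $\eta,\sigma,N$, depending only on $d,T,H$, such that for all $(G,H)$-convex scores this variant makes at most one Metropolis step per task in expectation, and
\[
\frac1T\sum_{t=1}^T\E f_t(\hat\Sigma_t)\le\min_{\Sigma\in\cP}\frac1T\sum_{t=1}^Tf_t(\Sigma)+\frac{cHd^3\log^{3/2}T}{\sqrt T}.
\]
\end{thm}

\section{LEARNING-TO-LEARN}
\label{sec:ltl}

When the tasks are drawn independently from one environment, the uniform prior suffices for every $K$, and the dependence on $\Delta$ improves.

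\begin{cor}
Let the scores be i.i.d.\ and $(G,H)$-convex, and put $\bar f=\E f_1$. Use \eqref{eq:par} with $\mu=0$ and $\Delta\le1$. If $\mathcal T$ is uniform on the integers in $[T/2,T]$, then
$\E\bar f(\hat\Sigma_{\mathcal T})\le\min_\cP\bar f+cH\Delta$.
\end{cor}

\begin{proof}
Let $F_t=T^{-1}\sum_{u\le t}f_u$. The process $F_t-(t/T)\bar f$ has sub-Gaussian increments of scale $cG\|\Sigma-\Sigma'\|/\sqrt T$, on a bounded set of dimension at most $d^2$. By Dudley's entropy bound, its expected oscillation is at most $cGd/\sqrt T\le cH\Delta$. Combine this with \eqref{eq:opt} and $t/T\ge1/2$.
\end{proof}

\section{CONCLUDING REMARKS}

One Metropolis step per task is enough for lifelong dictionary learning, and the reason need not be that the chain samples well. The same criterion covers arbitrary data with convex losses and random data with discontinuous ones.

The results have limits. The polynomial factors are large, and for convex losses a convex relaxation needs fewer tasks. For arbitrary data we use the score \eqref{eq:score} in place of the online loss, and more atoms than the comparator. Some excess is to be expected from the hardness of low-rank completion \citep{HMRW}, but we do not claim that $m^4$ is the right amount. We do not know whether Corollary~\ref{cor:dict} holds with the uniform prior. For multilayer networks we have only a local guarantee. A global one would require fields satisfying \eqref{eq:drift} for those models.

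\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The General Theorem}

Densities are taken with respect to the uniform law on $\cG$. Let $q(D,D')$ be the density of the proposal. In the polar coordinates $Y=D'P$, with $P\succ0$, Lebesgue measure is the product of the uniform law of $D'$ and a measure in $P$. The Gaussian density of $Y$ is a function of $P$ times $\exp(\ip{DP^{1/2},D'P^{1/2}}/\sigma^2)$. Hence $q$ is a symmetric positive semidefinite kernel.

The Metropolis operator $M$ with target $\pi$ is therefore reversible, with Dirichlet form
\[
\cE_\pi(\phi)=\ip{\phi,(I-M)\phi}_\pi=\frac12\iint(\phi(D)-\phi(D'))^2\min\{\pi(D),\pi(D')\}\,q(D,D').
\]
The kernel $\min\{\pi(D),\pi(D')\}$ is positive semidefinite, and so is its product with $q$. Rejections add a nonnegative multiplication operator. Thus $0\preceq M\preceq I$ on $L^2(\pi)$, as in \citet{Bax}.

\begin{lem}\label{lem:smooth}
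Let $U$ be $S$-regular, $\nu\propto e^{-U}$ and $\sigma^2=1/(6Sp)$. For every bounded measurable $\phi$ there is a Lipschitz function $\tilde\phi$ such that
\[
\int(\phi-\tilde\phi)^2\,\dd\nu+\sigma^2\int\|\nabla\tilde\phi\|^2\,\dd\nu\le c\,\cE_\nu(\phi).
\]
\end{lem}

\begin{proof}
We first expand the proposal. Write $D+E=D'P$ in polar form and let $X=D'-D$. Since $D'$ is a nearest point, $\|P-I\|=\|E-X\|\le\|E\|$ and $\|X\|\le2\|E\|$. The normal space at $D$ consists of the matrices $DA$ with $A$ symmetric. Let $\mathsf T$ be the tangent projection at $D$. The normal part of $X$ is $-DX^\top X/2$. Also, $E-X=D'(P-I)$ gives $\mathsf T(E-X)=\mathsf T(X(P-I))$. Hence $\|X-\mathsf TE\|\le4\|E\|^2$, and Taylor's formula yields
\[
|U(D')-U(D)-\ip{\nabla U(D),E}|\le6S\|E\|^2 .
\]
Now fix $D$, take $E=\sigma Z$, and put $s=\sigma\|\nabla U(D)\|$. Then $U(D)-U(D')=s\xi+R$, where $\xi$ is standard Gaussian and $|R|\le\|Z\|^2/p$. Define
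\[
\omega=(2+U(D)-U(D'))_+,\qquad\tilde\phi(D)=\frac{\E[\omega\,\phi(D')]}{\E\,\omega}.
\]
Since $\E|R|\le1$ and $\|R\|_{L^4}\le4$,
\begin{equation}\label{eq:omega}
\E\,\omega\ge\max\{2,s/\sqrt{2\pi}\}-1\ge(1+s)/c,\qquad\|\omega\|_{L^4}\le c(1+s).
\end{equation}
Let $\mathcal A$ be the event $U(D')\le U(D)+2$, and let $e(D)=\E[(\phi(D')-\phi(D))^2\mathbf 1_{\mathcal A}]$. On $\mathcal A$ the acceptance probability is at least $\exp(-2)$, so $\int e\,\dd\nu\le c\,\cE_\nu(\phi)$. Since $\omega$ vanishes off $\mathcal A$, Cauchy--Schwarz and \eqref{eq:omega} give $|\tilde\phi-\phi|\le c\sqrt e$.

Write the expectations defining $\tilde\phi$ as integrals over $Y=D+\sigma Z$, with $D'=\Pi(Y)$. Then $D$ enters only through $U(D)$ and the Gaussian density, so $\tilde\phi$ is Lipschitz. In a unit tangent direction $F$, that density has logarithmic derivative $\ip{Z,F}/\sigma$. The one-sided derivative of $\omega$ is bounded by $\mathbf 1_{\mathcal A}\,s/\sigma$. At points of differentiability, the quotient rule gives
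\[
\sigma|\partial_F\tilde\phi(D)|\le
\frac{\E\big[|\phi(D')-\tilde\phi(D)|\,\mathbf 1_{\mathcal A}\,(\omega|\ip{Z,F}|+s)\big]}{\E\,\omega}
\le c\sqrt{e(D)},
\]
by H\"older's inequality, \eqref{eq:omega} and the bound on $|\tilde\phi-\phi|$. Take the supremum over $F$, square and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_t$ be the law of $\hat D_t$, and let $\phi_t=(\dd\rho_t/\dd\pi_{t+1})^{1/2}$. This function is bounded, by induction on $t$. We have $\KL(\rho_1,\pi_1)\le\osc U_0$, and
\[
\KL(\rho_t,\pi_{t+1})-\KL(\rho_t,\pi_t)=\eta\int s_t\,\dd\rho_t+\log\int e^{-\eta s_t}\,\dd\pi_t\le\eta\osc s_t .
\]
The loss of entropy in one step is bounded below as in \citet{Miclo}. If $\phi\ge0$ and $\E\phi^2=1$, Jensen's inequality gives $\E\phi^2\log\phi^2\ge-\log(\E\phi)^2\ge\Var\phi$. Let $M$ be the step with target $\pi_{t+1}$. Then $\rho_{t+1}$ has density $M\phi_t^2$ with respect to $\pi_{t+1}$. Applying the inequality under each law $M(D,\cdot)$, after rescaling, gives
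\begin{align*}
\KL(\rho_t,\pi_{t+1})-\KL(\rho_{t+1},\pi_{t+1})
&=\int\big[M(\phi_t^2\log\phi_t^2)-(M\phi_t^2)\log M\phi_t^2\big]\,\dd\pi_{t+1}\\
&\ge\ip{\phi_t,(I-M^2)\phi_t}_{\pi_{t+1}}\ge\cE_t,
\end{align*}
where $\cE_t=\cE_{\pi_{t+1}}(\phi_t)\le1$. Summing over $t$ shows that $\sum_t\cE_t\le\Omega$.

Let $\nu_t\propto e^{-U_t}$. For any Lipschitz $\phi$, integration by parts on $\cG$ gives
\[
\int(\dv V_t-\ip{\nabla U_t,V_t})\phi^2\,\dd\nu_t=-2\int\phi\ip{V_t,\nabla\phi}\,\dd\nu_t
\le\int\Big(\frac{\|V_t\|^2}a\phi^2+a\|\nabla\phi\|^2\Big)\dd\nu_t .
\]
With \eqref{eq:drift} this implies
\[
\int W_t\phi^2\,\dd\nu_t\le\delta_t\int\phi^2\,\dd\nu_t+a\int\|\nabla\phi\|^2\,\dd\nu_t .
\]
Apply this to the function $\tilde\phi_t$ of Lemma~\ref{lem:smooth}. The ratio $\nu_t/\pi_{t+1}$ lies in $[e^{-2},e^2]$, so $\cE_{\nu_t}(\phi_t)\le e^2\cE_t$ and $\int\tilde\phi_t^2\,\dd\nu_t\le c$. Since $0\le W_t\le1$,
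\[
\E W_t(\hat D_t)=\int W_t\phi_t^2\,\dd\pi_{t+1}
\le2e^2\int\big[W_t\tilde\phi_t^2+(\phi_t-\tilde\phi_t)^2\big]\dd\nu_t
\le c\Big(\delta_t+\Big(1+\frac a{\sigma^2}\Big)\cE_t\Big).
\]
Average over $t$.
\end{proof}

\subsection{Convex Scores}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $F_t(\Sigma)=T^{-1}\sum_{u\le t}f_u(\Sigma)+\frac\mu2\|\Sigma\|^2$, and let $\Sigma_t^*$ minimize it over $\cP$. We first show that, for every $\mu\in[0,H]$,
\begin{equation}\label{eq:opt}
\frac1T\sum_{t=1}^T\E\big[F_t(\hat\Sigma_t)-F_t(\Sigma_t^*)\big]\le cH\Delta .
\end{equation}
Fix $t$, and write $F=F_t/H$, $\Sigma^*=\Sigma_t^*$, $\Sigma=DD^\top$ and $\alpha=\sqrt{KT}$. The gradient and Hessian of $F$ are bounded by $2$ when $\tr\Sigma\le1$. Hence $U_t=\hat U_t=\alpha F(DD^\top)$ is $12\alpha$-regular, which matches the value of $\sigma$. Since $\cP$ has diameter at most $\sqrt2$, we have $\Omega\le2\alpha$, and $W_t=(F(\Sigma)-F(\Sigma^*))/3$ takes values in $[0,1]$.

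Put $\gamma=(p-1)/(2\alpha)\le\Delta/2$ and define
\[
\Gamma=\nabla F(\Sigma)+\big(\gamma-\ip{\nabla F(\Sigma),\Sigma}\big)I,\qquad
Y=-\Sigma^*\Gamma D,\qquad V_t=\frac{Y-\ip{Y,D}D}K .
\]
On the sphere, $\nabla U_t=2\alpha(\Gamma-\gamma I)D$. Writing $\dd Y$ for the differential of $Y$ in $\R^p$,
\[
K\dv V_t=\tr(\dd Y)-\ip{D,\dd Y[D]}-(p-1)\ip{Y,D}.
\]
The choice of $\gamma$ cancels the terms in $\ip{Y,D}$, leaving
\begin{equation}\label{eq:div}
K\big(\dv V_t-\ip{\nabla U_t,V_t}\big)=\tr(\dd Y)-\ip{D,\dd Y[D]}+2\alpha\tr(D^\top\Gamma\Sigma^*\Gamma D).
\end{equation}
As $(\Sigma^*)^2\preceq\Sigma^*$, the last term is at least $2\alpha\|Y\|^2\ge2\alpha K^2\|V_t\|^2$.

For the other two terms, use $\dd Y[E]=-\Sigma^*\Gamma E-\Sigma^*\,\dd\Gamma[E]\,D$, together with
\[
\|\Gamma\|_{\rm op}\le5,\qquad\|\dd\Gamma[E]\|_{\rm op}\le6\|ED^\top+DE^\top\|\le12\|ED^\top\| .
\]
These give $|\ip{D,\dd Y[D]}|\le17$. The map $E\mapsto-\Sigma^*\Gamma E$ has trace
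\[
-K\ip{\Sigma^*,\Gamma}=K\big(\ip{\nabla F(\Sigma),\Sigma-\Sigma^*}-\gamma\big)\ge K(3W_t-\gamma),
\]
by convexity. To bound the trace of the remaining map, write $\Sigma^*=\sum_j\lambda_jv_jv_j^\top$ in an eigenbasis, and use the orthonormal basis $v_je_k^\top$ of $\R^{d\times K}$. The absolute value of this trace is at most
\[
\sum_{j,k}\lambda_j\,\big|v_j^\top\,\dd\Gamma[v_je_k^\top]\,De_k\big|\le12\sum_{j,k}\lambda_j\|De_k\|^2=12 .
\]
Dividing \eqref{eq:div} by $K$, we obtain \eqref{eq:drift} with $\delta_t=\gamma+29/K$ and $a=1/(2\alpha K)$. Now $aSp=6d$ and $\Omega/T\le2\sqrt{K/T}$, so Theorem~\ref{thm:main} proves \eqref{eq:opt}.

Induction on $t$ gives $T^{-1}\sum_{u\le t}f_u(\Sigma_u^*)\le F_t(\Sigma_t^*)$. The sequence $(\Sigma_t^*)$ therefore has average regret at most $\mu/2$. By strong convexity, $\frac\mu2\|\hat\Sigma_t-\Sigma_t^*\|^2\le F_t(\hat\Sigma_t)-F_t(\Sigma_t^*)$. Since $f_t$ is $G$-Lipschitz, \eqref{eq:opt} and Jensen's inequality bound the expected average regret of $(\hat\Sigma_t)$ by $\mu/2+cG\sqrt{H\Delta/\mu}$. Substitute the value of $\mu$, which is at most $H$.
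\end{proof}

\begin{lem}\label{lem:score}
The scores \eqref{eq:score} are $(b\sqrt m,\,bm^{3/2})$-convex, and $f_t$ does not depend on the number of columns of $D$.
\end{lem}

\begin{proof}
Let $R(w)=m^{-1}\sum_i\ell^\tau(\ip{w,x_{t,i}},y_{t,i})$. The function $\ell^\tau$ is smooth and convex, with first derivative bounded by $\Phi$ and second derivative bounded by $\Phi/\tau$. Thus $\|\nabla R\|^2\le\Phi^2\Lambda$ and $0\preceq\nabla^2R\preceq(\Phi\Lambda/\tau)I$.

The optimal $w=D\theta$ is the unique solution of $\lambda w+\Sigma v=0$, where $v=\nabla R(w)$. The optimal value is $f(\Sigma)=R(w)+v^\top\Sigma v/(2\lambda)$. With $C=\nabla^2R(w)$, the Jacobian $\lambda I+\Sigma C$ is invertible, so $w$ and $f$ are smooth in $\Sigma$. Implicit differentiation in a symmetric direction $E$ gives
\begin{equation}\label{eq:deriv}
\nabla f=-\frac{vv^\top}{2\lambda},\qquad
\nabla^2f[E,E]=\frac1\lambda(Ev)^\top C^{1/2}\big(\lambda I+C^{1/2}\Sigma C^{1/2}\big)^{-1}C^{1/2}Ev .
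\end{equation}
The gradient is bounded by $\Phi^2\Lambda/\lambda=b\sqrt m$. The Hessian is nonnegative and bounded by $\Phi^3\Lambda^2/(\tau\lambda^2)=bm^{3/2}$.
\end{proof}

\subsection{Dictionaries of the Exact Size}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $J\le T$, since otherwise the bound is trivial. Let $U_t=\eta\sum_{u\le t}\bar L_u$, which is $S$-regular with $S=\sqrt{JT}=1/\eta$. On the event in (A2), $\|\hat U_t-U_t\|_\infty\le1$. Define
\[
W_t=\ip{A_t,I-Q},\qquad B_t=4I+\eta\sum_{u\le t}A_u,\qquad\epsilon_t^2=\tr(A_tB_t^{-1})\le\frac14 .
\]
Then $0\le W_t\le1$ and $A_t\preceq\epsilon_t^2B_t$. Concavity of $\log\det$ gives $\eta\epsilon_t^2\le\log\det B_t-\log\det B_{t-1}$, so
\begin{equation}\label{eq:eps}
\frac1T\sum_{t=1}^T\epsilon_t^2\le a^2,\qquad\text{where}\quad a=\sqrt{\frac{K\log(1+\eta T)}{\eta T}} .
\end{equation}
If $A_t=0$, take $V_t=0$ and $\delta_t=0$. Otherwise write $\epsilon=\epsilon_t$ and $M=D_*^\top D$, so that $Q=MM^\top$, and put
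\[
\Xi(D)=\tr(Q+\epsilon^2I)^{1/2}.
\]
This is the nuclear norm of the block matrix $[M,\ \epsilon I]$. It is smooth and convex on $\R^{d\times K}$, and invariant under $D\mapsto DO$ for orthogonal $O$. With $N=(Q+\epsilon^2I)^{-1/2}M$, its gradient on $\cG$ is $X=(I-DD^\top)D_*N$, and $\|X\|^2\le K$. Let $s$ be the smallest singular value of $M$.

\emph{Divergence.} The quantity $\dv X$ is the sum of the second derivatives of $\Xi$ along geodesics in orthonormal tangent directions. Directions $DA$ with $A$ skew contribute zero, by invariance. The other $K(d-K)$ directions can be taken of the form $E=vz^\top$, for unit vectors $z$ and $v$ with $D^\top v=0$. The geodesic in such a direction has acceleration $-Dzz^\top$, so it contributes
\[
\nabla^2\Xi[E,E]-z^\top M^\top Nz\ge\nabla^2\Xi[E,E]-1\ge-1,
\]
where $\nabla^2\Xi$ is the Euclidean Hessian. Suppose that $s\le\epsilon$. Choose the basis to include the direction with $Mz=su$, $M^\top u=sz$ and $v=(I-DD^\top)D_*u/\sqrt{1-s^2}$, where $u,z$ are unit singular vectors. Then $D_*^\top E=\sqrt{1-s^2}\,uz^\top$ changes only this singular value, and
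\[
\nabla^2\Xi[E,E]=\frac{(1-s^2)\epsilon^2}{(s^2+\epsilon^2)^{3/2}}\ge\frac1{4\epsilon}.
\]
In all cases, $\dv X\ge\mathbf 1\{s\le\epsilon\}/(4\epsilon)-K(d-K)$.

\emph{Descent.} The derivative of $Q$ along $X$ is $\dot Q=2(I-Q)Q(Q+\epsilon^2I)^{-1/2}\succeq0$. By (A1), $-\ip{\nabla U_t,X}\ge\ip{B_t-4I,\dot Q}\ge0$. If $s>\epsilon$, then $\dot Q\succeq\epsilon(I-Q)$, and
\[
-\ip{\nabla U_t,X}\ge\epsilon\ip{B_t,I-Q}-4K\epsilon\ge W_t/\epsilon-2K .
\]

The two estimates give $\dv X-\ip{\nabla U_t,X}\ge W_t/(4\epsilon)-2dK$ everywhere. Hence $V_t=4\epsilon X$ satisfies \eqref{eq:drift} with $\delta_t=8dK\epsilon_t+16K\epsilon_t^2/a$. Apply Theorem~\ref{thm:main} conditionally on the data, on the event in (A2). Using \eqref{eq:eps}, $\Omega/T\le\eta$ and $S\eta=1$,
\[
\frac1T\sum_{t=1}^T\E W_t(\hat D_t)\le c\,(dKa+\eta)+\frac1T .
\]
Since $\hat D_t$ is independent of task $t$, we have $\E\hat L_t(\hat D_t)=\E\bar L_t(\hat D_t)$. Integrating (A1) along the segment from $Q$ to $I$ gives $0\le\bar L_t(D)-\bar L_t(D_*)\le\kappa W_t(D)$. In particular $D_*$ minimizes each $\bar L_t$, so (A2) gives
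\[
\E\inf_{D\in\cG}\frac1T\sum_t\hat L_t(D)\ge\frac1T\sum_t\bar L_t(D_*)-\sqrt{J/T}-\frac1T .
\]
Combine these bounds and substitute $\eta T=\sqrt{T/J}$.
\end{proof}

\subsection{Overcomplete Dictionaries}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $\alpha=c_1\sqrt{T/(p\log T)}$, $\eta=\alpha/(HT)$, $\sigma^{-2}=72\alpha p$ and $N=\lceil c_2\alpha p\log T\rceil$. We choose the absolute constant $c_2$ large, and then $c_1$ small. The expected number of steps after a task is at most $2G\eta N\le2\alpha N/T\le1$. For the regret we may assume $\alpha\ge1$, since otherwise the bound is trivial.

The Wishart formula shows that, for uniform $D$, the matrix $\Sigma=DD^\top$ has density proportional to $(\det\Sigma)^{(K-d-1)/2}$ on $\cP$. Under $\pi_{t+1}$, its negative log-density thus has Hessian at least $E\mapsto\frac12\tr(\Sigma^{-1}E\Sigma^{-1}E)$. The inequality of \citet{BL} states that $\Var g\le\E\ip{\nabla g,(\nabla^2\Psi)^{-1}\nabla g}$ for a density $e^{-\Psi}$ on a convex domain with $\nabla^2\Psi\succ0$. On $\cP$, gradients are defined up to multiples of $I$. Therefore, for Lipschitz $\phi(D)=g(DD^\top)$ and $\Gamma=\nabla g-\ip{\nabla g,\Sigma}I$,
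\[
\Var\phi\le2\,\E\tr(\Sigma\Gamma\Sigma\Gamma)\le2\,\E\tr(\Gamma\Sigma\Gamma)=\tfrac12\E\|\nabla\phi\|^2 .
\]
The potential $\hat U_t$ is $12\alpha$-regular. Both the Metropolis operator $M$ and the smoothing of Lemma~\ref{lem:smooth} commute with $D\mapsto DO$. The lemma then gives $\Var\phi\le c\,\cE_{\pi_{t+1}}(\phi)/\sigma^2$ for bounded functions of $DD^\top$. Since $M\succeq0$, it contracts such functions of mean zero by a factor $1-\sigma^2/c$ in $L^2(\pi_{t+1})$.

Let $z=\int e^{-\eta s_t}\dd\pi_t$ and $\nu=(1-e^{-\eta s_t})\pi_t$. The update after task $t$ maps $\pi_t$ to $z\pi_{t+1}+\nu M^N$. The density $\dd\nu/\dd\pi_{t+1}=z(e^{\eta s_t}-1)$ is a function of $DD^\top$, is at most $e^2$, and has mean $1-z$. By the choice of $N$, the image of $\pi_t$ is within $T^{-2}$ of $\pi_{t+1}$ in total variation. Markov kernels do not increase this distance, so the law of $\hat D_t$ is within $1/T$ of $\pi_t$ for every $t$.

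For exact weights and scores in $[0,2G]$, inequality (A.1) of \citet{AMP} states that, for every law $\rho$,
\[
\frac1T\sum_t\int s_t\,\dd\pi_t\le\frac1T\sum_t\int s_t\,\dd\rho+\frac{\eta G^2}2+\frac{\KL(\rho,\pi_1)}{\eta T}.
\]
The best $\Sigma\in\cP$ equals $DD^\top$ for some $D\in\cG$. Take $\rho$ uniform on the ball of radius $1/T$ around $D$. The sphere is covered by $(3T)^p$ such balls, so $\KL(\rho,\pi_1)\le p\log(3T)$. The average regret is at most $4G/T+H\alpha/T+Hp\log(3T)/\alpha$, and $p=d(d+2)$.
\end{proof}

\section{Verification of the Examples}
\label{app:ex}

We drop the task index and write $w=D_*h$, so that $\|D^\top w\|^2=h^\top Qh$.

\paragraph{Example~\ref{ex:reg}.}
With $z_i=D^\top x_i$ and $C_i=\sum_{j\le i}z_jz_j^\top$, the prediction is $z_i^\top(\lambda I+C_i)^{-1}\sum_{j<i}y_jz_j$. Its total regret against $\theta$ is at most $\lambda\|\theta\|^2+\sum_iy_i^2\,z_i^\top(\lambda I+C_i)^{-1}z_i$ \citep{AW}. This gives the stated $\beta(m)$ and, with $\theta=0$, the bound $\hat L\le1$.

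The prediction errors are linear in the labels, with coefficients depending only on the $z_i$. Split $w$ into its component in the span of $D$ and the orthogonal component $w_\perp$. Rotation invariance gives $\bar L(D)=k_1\|D^\top w\|^2+k_2\|w_\perp\|^2+k_3$, with coefficients that do not depend on $D$. We have $k_2\ge1/d$, because $\ip{w_\perp,x_i}$ is uncorrelated with the $i$th prediction.

To bound $k_1$, take labels $\ip{\theta,z_j}$, condition on the past, and work in an eigenbasis of $C_{i-1}$. By the Sherman--Morrison formula, the error is $\sum_l\theta_lz_{i,l}\,g_l(z_i)$, where each $g_l$ takes values in $[0,1]$ and is even in every coordinate. The cross terms vanish in expectation, so $k_1\le1/d$.

Thus (A1) holds with $A=(k_2-k_1)hh^\top$ and $\kappa=1$, since $\tr A=\osc\bar L\le1$. The function $\bar L$ is $2$-regular, and $\hat L$ has a Lipschitz constant polynomial in $m$ and $1/\lambda$. Hoeffding's inequality on a net of $\cG$ gives (A2).

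\paragraph{Example~\ref{ex:class}.}
Put $u=\|D^\top w\|\le1$. The first prediction errs with probability $1/2$. After $j\ge1$ examples, the error probability is $e_j(u^2)=\mathbb P(\ip{X,X'}<0)$. Here $X,X'\in\R^K$ are independent Gaussians with identity covariance, and their means are $(\sqrt j\,u,0,\dots,0)$ and $(u,0,\dots,0)$. The event compares the independent noncentral chi-square variables $\|X\pm X'\|^2/2$. Each is a Poisson mixture of central chi-square variables, with Poisson mean $u^2(\sqrt j\pm1)^2/4$. Differentiating the Poisson weights gives $|e_j'|\le cm$ and $|e_j''|\le cm^2$.

Let $\chi=X_1/\|X\|$ and let $\varphi$ be the standard Gaussian density. Then $e_j(u^2)=\E\int_{u\chi}^\infty\varphi$, so
\[
-2u\,e_j'(u^2)=\E[\chi\varphi(u\chi)]+u\sqrt j\;\E\Big[\varphi(u\chi)\frac{\|X\|^2-X_1^2}{\|X\|^3}\Big].
\]
The first term is nonnegative, by comparing $X_1$ with $-X_1$. The second is at least $u(m+K)^{-3/2}/c$, since $K\ge2$ and $\varphi(u\chi)\ge\varphi(1)$. Averaging over $j$ gives (A1), with $A=(m+K)^{-3/2}hh^\top/c$ and the stated $\kappa$. It also shows that $\bar L$ is $cm^2$-regular.

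Finally, the predictions on all the data are the signs of at most $mT$ quadratic polynomials in the $dK$ entries of $D$. These have at most $(cmT)^{dK}$ sign patterns \citep{Warren}. Symmetrization, Hoeffding's inequality and a union bound over $t$ give (A2).

\end{document}
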